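\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsmath,amsthm,times,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\tos}{\rightrightarrows}
\DeclareMathOperator*{\argmin}{arg\,min}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{The maximal existence theorems for generalized Nash games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far quasi-convexity can be weakened, player by player, in the finite-dimensional existence theory of generalized Nash equilibria and projected solutions. The best replies of a player define a map into a sphere. A class of players can join convex players in every game without destroying existence if, and only if, one Morava K-theory detects all these maps. Hence there is no most general existence theorem: the maximal ones are in bijection with the Morava K-theories, and none follows from another by adding players. For hypotheses on individual best-reply sets, we show that each player may be acyclic over a field of her own, or in mod $p$ K-theory, and that rational acyclicity is the exact condition for polyhedra.
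\end{abstract}

\section{Introduction}

Since the work of Nash \cite{Nash}, the usual way to obtain an equilibrium has been to check a hypothesis for each player separately and then to apply a fixed point theorem. For generalized games, where the feasible set of a player moves with the choices of the others, the basic result is due to Arrow and Debreu \cite{AD}, and its hypothesis is quasi-convexity. Rosen \cite{Rosen} treated convex losses under a shared constraint.

In some models of electricity markets the constraint maps leave the strategy sets. This led Aussel, Sultana and Vetrivel \cite{ASV} to introduce projected solutions, whose existence was studied further in \cite{CZ,BC,CGL}. Calder\'on and Cotrina \cite{CC} obtained them for pseudo-continuous, quasi-convex losses. They also showed that the projection can be entrusted to one more player, so that their theorem follows from that of Arrow and Debreu. Their work suggests two questions. What is the weakest hypothesis on a player that can replace quasi-convexity? And is every such extension just the Arrow--Debreu theorem applied to a game with more players?

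The known answers to the first question are sufficient conditions. Debreu \cite{Debreu} allowed contractible best-reply sets. Building on Eilenberg and Montgomery \cite{EM}, Tesfatsion \cite{Tes} allowed best-reply sets that are acyclic over a field, and Blagojevi\'c and Sch\"utte \cite{BS} recently extended her result to generalized games. There, one field has to serve all the players. A weaker condition, placed on the whole graph of a correspondence, is the homological spanning property of Simon, Spie\.z and Toru\'nczyk \cite{SST,SSST}, whose terminology we borrow. Essential maps also underlie strategic stability, in homological form in Mertens \cite{Mertens} and in stable homotopical form in Govindan and Wilson \cite{GW}. Their link with coincidence points, and their bad behaviour under products, go back to Holszty\'nski \cite{Hol}.

Our aim is to answer both questions in finite dimension. We define spanning for any Morava K-theory $E$. This family consists of rational cohomology, mod $p$ cohomology and, for each prime $p$, an infinite sequence of intermediate theories that starts with mod $p$ complex K-theory. Players who are $E$-spanning for the same $E$ always have an equilibrium and a projected solution (Theorem \ref{exist} and Corollary \ref{proj}). Our main result is the converse: every player-by-player weakening of quasi-convexity that guarantees existence is a special case of one of these theorems (Theorem \ref{main}). They are pairwise incomparable, even for piecewise linear losses (Theorem \ref{max}), and adding players never reduces one to another (Corollary \ref{add}). Those given by the intermediate theories cover players that ordinary homology does not detect. We also remove the common field from the acyclic existence theorem (Theorem \ref{acyclic}).

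The deep inputs are the nilpotence and periodicity theorems of Devinatz, Hopkins and Smith \cite{DHS,HS}, which we use without proof. Balmer \cite{Balmer} has read them as a classification of the residue fields of stable homotopy theory, and our Lemma \ref{family} is in that spirit. Hypotheses that tie the players together, such as having a potential, or that exclude some convex players, such as supermodularity, are outside our scope.

Section \ref{preli} fixes notation and collects the topological tools. Section \ref{games} has three parts. The first proves the existence theorem and its converse, the second treats hypotheses on individual best-reply sets, and the third compares the maximal theorems.

\section{Preliminaries}\label{preli}

Throughout, $I=[-1,1]$, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is an arbitrary norm. We write $P_K(y)$ for the set of points of $K$ nearest to $y$ with respect to $\|\cdot\|$. A real function $f$ is \emph{pseudo-continuous} \cite{MS} if the sets $\{f<f(y)\}$ and $\{f>f(y)\}$ are open for every $y$.

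Cohomology theories on compact metric spaces are taken in the \v{C}ech sense \cite{LR}, and they are reduced on pointed spaces. They are exact, satisfy Mayer--Vietoris for closed covers, and agree with the usual theories on finite complexes. They are also \emph{continuous}, that is, they turn inverse limits into direct limits. A non-empty compact set is \emph{$h$-acyclic} if it has the $h$-cohomology of a point. We denote by $\Sph$ the sphere spectrum and by $DF$ the Spanier--Whitehead dual of a finite spectrum $F$.

The set of \emph{Morava K-theories} is
\[
\mathcal M=\{H\Q\}\cup\{\KK(p,n):~p\mbox{ prime},~1\le n\le\infty\}.
\]
Here $H\Q$ is rational cohomology and $\KK(p,\infty)=H\F_p$ is mod $p$ cohomology. Mod $p$ complex K-theory $KU/p$ is a sum of shifted copies of $\KK(p,1)$. We need the following facts; see \cite{Rav92} for an exposition.

\begin{enumerate}
\item[(K1)] The coefficients of each $E\in\mathcal M$ form a graded field, and the K\"unneth and universal coefficient isomorphisms hold. Hence, for maps of finite spectra, $E^*f\ne0$ if and only if $E_*f\ne0$. This property is preserved on passing to the dual or to an adjoint of $f$. It holds for $f\wedge g$ if and only if it holds for both $f$ and $g$.
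\item[(K2)] \cite[Theorem 3(iii)]{HS} Let $u:\Sph\to Y$ be a map into a $p$-local spectrum, not necessarily finite. If $E_*u=0$ for $E=H\Q$ and for all $E=\KK(p,n)$, $1\le n\le\infty$, then some smash power of $u$ is null.
\item[(K3)] \cite{Mitchell}, \cite[Theorem 9]{HS} For each prime $p$ and $1\le n<\infty$ there is a finite spectrum $F_{p,n}$, whose integral homology is a non-zero finite $p$-group, such that $\KK(p,j)_*F_{p,n}=0$ exactly for $j<n$. It has a self-map $\Sigma^dF_{p,n}\to F_{p,n}$ that induces an isomorphism in $\KK(p,n)$ and zero in every other member of $\mathcal M$.
\item[(K4)] \cite[Theorem 2.11]{Rav84} A finite complex that is not $H\Q$-acyclic is not $E$-acyclic for any $E\in\mathcal M$.
\end{enumerate}

Let $Z\subset I^m\times\R^k$ be a compact set whose projection $\pi:Z\to I^m$ is onto, where $m\geq 1$. Put $\partial Z=\pi^{-1}(\partial I^m)$, and let
\[
e_Z:Z/\partial Z\to I^m/\partial I^m=S^m
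\]
be the induced map. Then $e_{Z\times Z'}=e_Z\wedge e_{Z'}$, and $e_{Z\times I}$ is the suspension of $e_Z$. Given $E\in\mathcal M$, we say that $Z$ is \emph{$E$-spanning} if
\[
e_Z^*:E^*(S^m)\to E^*(Z/\partial Z)
\]
is non-zero. By (K1), it is then injective. By continuity, $Z$ is $E$-spanning if and only if every compact polyhedral neighbourhood of $Z$ in $I^m\times\R^k$ is $E$-spanning.

The next two lemmas are classical, see \cite{Hol} and \cite{DK} respectively. We prove them in the form we use.

\begin{lemma}\label{coin}
Call $Z$ \emph{avoidable} if there is a continuous map $g:Z\to I^m$ with $g(z)\ne\pi(z)$ for all $z\in Z$.
\begin{enumerate}
\item If $Z$ is avoidable, then $e_Z$ is null-homotopic.
\item If $e_Z$ is null-homotopic, then $Z\times I$ is avoidable.
\end{enumerate}
\end{lemma}
\begin{proof}
1. By compactness we may replace $g$ by $\lambda g$ with $\lambda<1$ close to $1$, so that $g(Z)$ lies in the interior of $I^m$. Let $r(z)$ be the point where the ray from $g(z)$ through $\pi(z)$ meets $\partial I^m$. The map $r$ is continuous and equals $\pi$ on $\partial Z$. The linear homotopy from $\pi$ to $r$ induces a null-homotopy of $e_Z$.

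2. Write $\pi'=\pi\times\mathrm{id}$. Let $c:\partial I^{m+1}\to S^m$ be the homotopy equivalence that collapses all faces except $I^m\times\{-1\}$. A pointed null-homotopy of $e_Z$ is a map $Z\times I\to S^m$ that equals $c\circ\pi'$ on $\partial(Z\times I)$. Composing with a homotopy inverse of $c$, we see that $\pi':\partial(Z\times I)\to\partial I^{m+1}$ is homotopic to a map that extends to $Z\times I$. By Borsuk's homotopy extension theorem, it has itself an extension $r:Z\times I\to\partial I^{m+1}$. Take $g=-r$. If $g(z)=\pi'(z)$, then $z\in\partial(Z\times I)$, so $r(z)=-r(z)$, which is impossible.
\end{proof}

\begin{lemma}\label{viet}
Let $h$ be a cohomology theory. If every fibre of $\pi:Z\to I^m$ is $h$-acyclic, then $e_Z$ induces an isomorphism in $h$.
\end{lemma}
\begin{proof}
For a closed set $B\subset I^m$, let $G(B)$ be the $h$-cohomology of the mapping cylinder of $\pi^{-1}(B)\to B$, relative to $\pi^{-1}(B)$. The functor $G$ is continuous, satisfies Mayer--Vietoris and vanishes on points.

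We show that $G$ vanishes on boxes, that is, on products of closed intervals, by induction on their dimension. Suppose $0\ne\alpha\in G(B)$, and bisect the box $B$ in one coordinate. Since $G$ vanishes on the common face, $\alpha$ is non-zero on one of the halves. Repeating this in the same coordinate gives nested boxes whose intersection is a box of lower dimension. By continuity $\alpha$ is non-zero there, a contradiction.

By Mayer--Vietoris, $G$ vanishes on finite unions of boxes, in particular on $I^m$ and $\partial I^m$. The five lemma completes the proof.
\end{proof}

\begin{lemma}\label{family}
Let $\{e_i:F_i\to\Sph\}$ be a non-empty family of maps from finite spectra. If no finite smash product of its members, with repetitions allowed, is null, then there exists $E\in\mathcal M$ such that $E^*e_i\ne0$ for all $i$.
\end{lemma}
\begin{proof}
Up to isomorphism there are only countably many maps from finite spectra to $\Sph$. So we may list the family as $e_1,e_2,\dots$, with each member occurring infinitely often. Let $u_j:\Sph\to DF_j$ be the dual of $e_j$, and put
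\[
Y_j=DF_1\wedge\dots\wedge DF_j,\qquad w_j=u_1\wedge\dots\wedge u_j\in\pi_0Y_j.
\]
Let $Y$ be the homotopy colimit of the maps $1\wedge u_{j+1}:Y_j\to Y_{j+1}$. All the $w_j$ are non-zero, so they define a non-zero element $u\in\pi_0Y$. Choose a prime $p$ such that $u$ is non-zero after localization at $p$.

Suppose that some power $u^{\wedge r}$ is $p$-locally null. Then so is $w_j^{\wedge r}$ for some $j$. For large $l$, the map $w_j^{\wedge r}$ is a smash factor of $w_l$, up to the order of the factors. Thus $w_l$, and with it $u$, is $p$-locally null, a contradiction.

By (K2), $E_*u\ne0$ for some $E\in\mathcal M$. As $u$ factors through every $u_j$, (K1) gives $E^*e_j\ne0$ for all $j$.
\end{proof}

\section{The generalized Nash equilibrium problem}\label{games}

To speak of hypotheses on a single player, we separate the player from the game. A \emph{type} $\tau$ consists of
\begin{itemize}
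\item a cube $I^m$ of \emph{signals}, with $m\ge1$, and a compact set $A\subset\R^k$ of actions;
\item a continuous constraint map $X:I^m\tos A$ with non-empty compact values;
\item a pseudo-continuous loss function $\theta:A\times I^m\to\R$.
\end{itemize}
Its best-reply map is
\[
M_\tau(s)=\argmin_{a\in X(s)}\theta(a,s).
\]
By the maximum theorem, in the form of \cite[Proposition 3.1]{CC}, this map has non-empty values and a compact graph $\Gamma_\tau\subset I^m\times A$. We call $\tau$ \emph{$E$-spanning} if $\Gamma_\tau$ is $E$-spanning, and we denote the class of these types by $\mathcal S(E)$.

A type is \emph{convex} if all its best-reply sets are convex. This is the case when $X$ has convex values and $\theta$ is quasi-convex in the action. By Lemma \ref{viet}, convex types belong to every $\mathcal S(E)$.

Any compact set $Z\subset I^m\times\R^k$ that projects onto $I^m$ is the graph $\Gamma_\tau$ of some type. Indeed, take a large cube of actions, no constraint, and let $\theta(a,s)$ be the distance from $(s,a)$ to $Z$ in the maximum norm. We call this \emph{the type of $Z$}. Its loss is continuous, and it is piecewise linear when $Z$ is a polyhedron.

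A \emph{game} consists of a finite set $N$ of players, a type $\tau_\nu$ for each $\nu\in N$, and continuous signal maps $\sigma_\nu:\prod_{\mu\in N}A_\mu\to I^{m_\nu}$. An \emph{equilibrium} is a profile $a=(a^\nu)_{\nu\in N}$ such that
\[
a^\nu\in M_{\tau_\nu}(\sigma_\nu(a))\quad\mbox{for all }\nu\in N.
\]
This covers every generalized Nash equilibrium problem with compact convex strategy sets in Euclidean spaces, pseudo-continuous losses and continuous constraint maps with non-empty compact values. The signal is then the strategy profile, whose domain, unless it is a point, is homeomorphic to a cube. Spanning does not depend on the choice of the homeomorphism.

\subsection{Existence result}

We begin with the sufficient condition.

\begin{theorem}\label{exist}
Let $E\in\mathcal M$. If the type of every player is $E$-spanning, then the game has an equilibrium.
\end{theorem}
\begin{proof}
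Let $\Gamma=\prod_\nu\Gamma_{\tau_\nu}$ and $g(s,a)=(\sigma_\nu(a))_{\nu\in N}$. If there is no equilibrium, then $g(s,a)\ne s$ on $\Gamma$. Extend $g$ by Tietze's theorem, keeping its values in the cube. The inequality persists on a product $\prod_\nu V_\nu$, where each $V_\nu$ is a compact polyhedral neighbourhood of $\Gamma_{\tau_\nu}$. By Lemma \ref{coin}, the smash product of the maps $e_{V_\nu}$ is null-homotopic. Each of these maps is non-zero in $E$, which contradicts (K1).
\end{proof}

We turn to projected solutions. Let $K\subset\R^n=\prod_\nu\R^{n_\nu}$ be closed, convex and non-empty. For each $\nu$, let $\theta_\nu:\R^n\to\R$ be pseudo-continuous, and let $X_\nu:K\tos\R^{n_\nu}$ be continuous, with non-empty compact values and bounded range. A point $\hat x\in K$ is a \emph{projected solution} if there is $\hat y\in\R^n$ such that
\[
\hat x\in P_K(\hat y)\quad\mbox{and}\quad \hat y^\nu\in\argmin_{z\in X_\nu(\hat x)}\theta_\nu(z,\hat y^{-\nu})\ \mbox{ for all }\nu\in N.
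\]
Choose cubes $D_\nu\supset X_\nu(K)$ and put $D=\prod_\nu D_\nu$. The set $P_K(D)$ is bounded, so it lies in a compact convex set $C\subset K$. Player $\nu$ then has a type $\tau_\nu$ with signal $(x,y)\in C\times D$, action set $D_\nu$, constraint $X_\nu(x)$ and loss $\theta_\nu(\cdot,y^{-\nu})$.

\begin{corollary}\label{proj}
If there is $E\in\mathcal M$ such that every $\tau_\nu$ is $E$-spanning, then a projected solution exists, for any norm.
\end{corollary}
\begin{proof}
Following \cite[Proposition 3.8]{CC}, add a player who observes $y\in D$ and chooses $x\in C$ with loss $\|x-y\|$. Her type is convex, so Theorem \ref{exist} gives an equilibrium $(\hat x,\hat y)$. Since $\emptyset\ne P_K(\hat y)\subset C$, we have $\hat x\in P_C(\hat y)=P_K(\hat y)$.
\end{proof}

\begin{remark}
For convex types this gives Theorems 3.2 and 3.5 of \cite{CC}, the latter without its restriction on the norm. If the $X_\nu$ are the sections of $K$, as in Rosen's game, and they satisfy the assumptions above, then the projected solution is a classical equilibrium by \cite[Proposition 3.7]{CC}.
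\end{remark}

We now come to the converse. A class $\mathcal C$ of types is \emph{solvable} if every game whose types are convex or belong to $\mathcal C$ has an equilibrium. In other words, membership in $\mathcal C$ can be offered to each player as an alternative to quasi-convexity.

Solvability will be decided by very special games. Take types $\tau_1,\dots,\tau_r\in\mathcal C$, with repetitions allowed, and an integer $\bar m\ge m_1+\dots+m_r$. Let $a=(a^1,\dots,a^r)$ denote the actions of $r$ players of these types. Add two convex players, who choose $u,v\in I^{\bar m}$ with respective losses
\[
|u-g(v,a)|\quad\mbox{and}\quad|v-u|,
\]
where $g$ is a continuous map with values in $I^{\bar m}$. Such imitating players are a standard device, see for instance \cite{MT}. Write $u=(u_1,\dots,u_r,u_0)$ with $u_\nu\in I^{m_\nu}$, and let the signal of player $\nu$ be $u_\nu$. We call this a \emph{test game} for $\mathcal C$.

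\begin{theorem}\label{main}
For any class $\mathcal C$ of types, the following statements are equivalent:
\begin{enumerate}
\item $\mathcal C$ is solvable;
\item every test game for $\mathcal C$ has an equilibrium;
\item $\mathcal C\subset\mathcal S(E)$ for some Morava K-theory $E$.
\end{enumerate}
\end{theorem}
\begin{proof}
Statement 3 implies statement 1 by Theorem \ref{exist}, and statement 1 clearly implies statement 2.

Assume statement 2, with $\mathcal C$ non-empty. Consider the family of all maps $e_V$, where $V$ is a compact polyhedral neighbourhood of $\Gamma_\tau$ for some $\tau\in\mathcal C$. After desuspension, these are maps from finite spectra to $\Sph$.

Suppose that a product $e_{V_1}\wedge\dots\wedge e_{V_r}$ is stably null, where $V_\nu\supset\Gamma_{\tau_\nu}$. Then one of its suspensions is null-homotopic. By Lemma \ref{coin}, the set
\[
Z=V_1\times\dots\times V_r\times I^l
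\]
is avoidable for some $l$. Put $\bar m=m_1+\dots+m_r+l$, and choose a continuous $g:Z\to I^{\bar m}$ with $g(s,a)\ne s$ on $Z$. Extend $g$ by Tietze's theorem and form the corresponding test game. At an equilibrium we would have
\[
v=u,\qquad u=g(v,a),\qquad (u_\nu,a^\nu)\in\Gamma_{\tau_\nu}\ \mbox{ for all }\nu.
\]
Then $(u,a)\in Z$ and $g(u,a)=u$, which is impossible. This contradicts statement 2.

Hence no such product is stably null. Lemma \ref{family} gives $E\in\mathcal M$ for which all the neighbourhoods $V$ are $E$-spanning. By continuity, every $\tau\in\mathcal C$ is $E$-spanning.
\end{proof}

\begin{remark}
In a test game no player observes her own action, and the players from $\mathcal C$ merely read some coordinates of a rival's action. So the theorem applies to any hypothesis on single players that is met by convex players and is not affected by variables that the player does not observe.

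The theorem is equally a statement about projected solutions. If statement 3 fails, take a test game without equilibrium and replace each $\tau_\nu$ by the type of $\Gamma_{\tau_\nu}$, which has the same best replies. We get an ordinary Nash game on cubes with continuous losses. Its projected solutions are its equilibria, so it has none, for any norm.
\end{remark}

The next example shows that two solvable classes need not be compatible.

\begin{example}
Regard $I^2$ as a subset of $\mathbb C$. The first type chooses $z$ with $|z|\le2$ and has loss $|z^2-s|$. Its map $e_\Gamma$ is a map $S^2\to S^2$ of degree two. So it is spanning exactly for $H\Q$ and for the theories $\KK(p,n)$ with $p$ odd.

The second type chooses $w$ with $|w|=1$ and has loss $\mathrm{Re}(\bar ws^2)$. Its graph is a M\"obius band, and $e_\Gamma$ is the map $\R P^2\to S^2$ that collapses a projective line. The kernel of $e_\Gamma^*$ is $2E^*(S^2)$, so this type is spanning exactly for the theories $\KK(2,n)$.

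Each type alone forms a solvable class. Now let the first player observe $w$ and the second observe $z/2$. An equilibrium would satisfy both $z^2=w$ and $w=-z^2$, so there is none.
\end{example}

\subsection{The acyclic case}

Spanning concerns the whole graph of best replies, while the classical hypotheses concern each best-reply set. Acyclicity over different fields might be expected to produce the incompatibility of the last example. It does not: all these hypotheses fall within a single class $\mathcal S(E)$.

\begin{theorem}\label{acyclic}
Let $h$ be either cohomology with coefficients in a field or $KU/p$ for a prime $p$. If all best-reply sets of a type are $h$-acyclic, then the type is $H\Q$-spanning. Consequently, the conclusions of Theorem \ref{exist} and Corollary \ref{proj} hold whenever each player $\nu$ satisfies this condition for a theory $h_\nu$ of her own.
\end{theorem}
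\begin{proof}
Acyclicity over a field depends only on its characteristic, and Lemma \ref{viet} settles characteristic zero. So let $h=R/p$, where $R$ is integral cohomology or complex K-theory. Let $\Gamma$ be the graph of best replies and $C_e$ the mapping cone of $e_\Gamma$.

By Lemma \ref{viet}, $h^*(C_e)=0$. Hence multiplication by $p$ is bijective on $R^*(C_e)$. In the exact sequence
\[
R^m(C_e)\longrightarrow R^m(S^m)=\Z\xrightarrow{\ e_\Gamma^*\ }R^m(\Gamma/\partial\Gamma),
\]
the image of the first map is a $p$-divisible subgroup of $\Z$, so it is zero. Thus, if $\iota$ generates $R^m(S^m)$, the class $e_\Gamma^*\iota$ has infinite order.

It follows that $e_V^*\iota$ has infinite order for every compact polyhedral neighbourhood $V$ of $\Gamma$. Therefore $e_V$ is non-zero in rational cohomology. In the case of K-theory, this step uses that the Chern character is a rational isomorphism on finite complexes.
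\end{proof}

\begin{remark}
The theorem contains \cite[Theorem 2.1]{BS} for strategy sets in Euclidean spaces. There the strategy sets $K_\nu$ are acyclic neighbourhood retracts. Retract an open subset $U$ of a cube onto $\prod_\nu K_\nu$, and compose the best-reply maps with this retraction. Outside $U$, give the map of player $\nu$ the value $K_\nu$. The extended maps have closed graphs and acyclic values, and their equilibria are those of the original game.

The extension is strict in two ways. The $p$-adic solenoid has $H^1=\Z[1/p]$, so it is acyclic exactly over the fields of characteristic $p$. Thus one player may have $2$-adic solenoids as best-reply sets and another $3$-adic ones. Moreover, take the wedge of the $p$-adic solenoid with a finite complex representing a suspension of $F_{p,2}$. It is $KU/p$-acyclic, but it is acyclic over no field.
\end{remark}

The following result shows the limits of Theorem \ref{acyclic}. For polyhedra, rational acyclicity is necessary as well as sufficient. In general, the field may depend on the player but not on the signal.

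\begin{proposition}\label{sharp}
\begin{enumerate}
\item Let $B$ be a non-empty compact polyhedron that is not $H\Q$-acyclic. There is a game without equilibrium in which every best-reply set is convex or a copy of $B$.
\item There is a two-player game without equilibrium in which every best-reply set is acyclic over $\Q$ or over $\F_2$.
\end{enumerate}
\end{proposition}
\begin{proof}
1. Place $B$, with a regular neighbourhood $V$, in the interior of a cube $I^b$. Let $U$ be the interior of $V$, let $\rho:V\to B$ be a deformation retraction, and fix a base point $b_0\in B$. For $(x,t)\in I^b\times I$ put
\[
M(x,t)=\begin{cases}
I^b,&x\notin U,\\
\{\rho(x)\},&x\in U,\ t>0,\\
B,&x\in U,\ t=0,\\
\{b_0\},&x\in U,\ t<0.
\end{cases}
\]
The graph $Z$ of $M$ is compact. By Theorem \ref{main}, it is enough to show that $Z$ is not $E$-spanning for any $E\in\mathcal M$.

Let $T=V/(V\setminus U)$, let $c:S^b\to T$ be the collapse map, and define $f:T\to T\wedge B$ by $f(x)=x\wedge\rho(x)$. The same formula gives the standard Spanier--Whitehead duality $S^b\to T\wedge B_+$. Hence $f\circ c$ is adjoint to the projection $B_+\to B$. By (K1) and (K4), $f\circ c$ is non-zero in every $E\in\mathcal M$.

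Let $C_f$ be the mapping cone of $f$, with cone coordinate $t\in[0,1]$ attached at $t=0$. Define a map $Z/\partial Z\to C_f$ as follows. If $x\in U$, send $(x,t,y)$ to the cone point $(x,t)$ when $t>0$, and to $x\wedge y\in T\wedge B$ when $t=0$. Send all other points to the base point. This map is continuous, and its composite with $C_f\to\Sigma T$ is homotopic to $\Sigma c\circ e_Z$. The composite $C_f\to\Sigma T\to\Sigma(T\wedge B)$ is null-homotopic. Therefore $\Sigma(f\circ c)\circ e_Z$ is null-homotopic, and $e_Z^*$ is not injective in any $E\in\mathcal M$.

2. Let $Y_j$ be the closed unit disc in $\mathbb C$, with boundary points identified when they have the same $2^j$-th power. The map $z\mapsto z^2$ induces maps $Y_{j+1}\to Y_j$ that restrict to the identity on the quotient boundary circle. The inverse limit $Y$ contains this circle. It is acyclic over $\Q$, because each $Y_j$ is.

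Attach a disc to $Y$ along the circle, and call the result $L$. It is an inverse limit of complexes homotopy equivalent to $S^2$, under maps of degree two. So $L$ is acyclic over $\F_2$. It is two-dimensional, so it embeds in a Euclidean space. Let $q:L\to L/Y\cong\partial I^3$ be the quotient map, and put
\[
Z=\{(t\,q(y),y):~y\in L,\ 0\le t\le1\}\subset I^3\times L.
\]
Each fibre of $Z$ over $I^3$ is $L$, $Y$ or a point. The first player has the type of $Z$, with action $y$ and signal $u$. The second chooses $u\in I^3$ with loss $|u+q(y)|$, where $q$ is extended continuously with values in $I^3$. At an equilibrium, $y\in L$ and $u=-q(y)\in\partial I^3$. But $(u,y)\in Z$ then forces $u=q(y)$, a contradiction.
\end{proof}

\subsection{Non-equivalence between Nash equilibrium theorems}

It remains to show that no Morava K-theory can be omitted from Theorem \ref{main}. We call a type \emph{piecewise linear} if it is the type of a compact polyhedron.

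\begin{proposition}\label{real}
Let $e:F\to\Sph$ be a non-null map from a finite spectrum. There is a piecewise linear type that is $E$-spanning exactly for those $E\in\mathcal M$ with $E^*e\ne0$.
\end{proposition}
\begin{proof}
For large $m$, the map $\Sigma^{m-1}e$ is represented by a piecewise linear map $f:W\to\partial I^m$, where $W$ is a compact polyhedron in some cube $I^k$. The map $f$ is onto, because it is not null-homotopic. Hence the polyhedral cone
\[
Z=\{(tf(w),tw,t):~w\in W,\ 0\le t\le1\}\subset I^m\times I^{k+1}
\]
projects onto $I^m$. The set $\partial Z$ is the base $\{t=1\}$ of this cone, so $e_Z$ is the suspension of $f$. The type of $Z$ has the required property.
\end{proof}

\begin{theorem}\label{max}
The map $E\mapsto\mathcal S(E)$ is a bijection from $\mathcal M$ onto the collection of maximal solvable classes. More precisely:
\begin{enumerate}
\item for distinct $E,E'\in\mathcal M$, some piecewise linear type lies in $\mathcal S(E)\setminus\mathcal S(E')$;
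\item for each prime $p$ and $1\le n<\infty$, some piecewise linear type is spanning for $\KK(p,n)$ and for no other member of $\mathcal M$.
\end{enumerate}
\end{theorem}
\begin{proof}
For part 2, apply Proposition \ref{real} to the adjoint $\Sigma^dF_{p,n}\wedge DF_{p,n}\to\Sph$ of the self-map in (K3), and use (K1).

This also proves part 1, except when $E$ is $H\Q$ or $H\F_p$. If $E=H\Q$, then $E'=\KK(p,n)$ for some $p$ and $n$, and we apply Proposition \ref{real} to the map $\Sph\to\Sph$ of degree $p$. If $E=H\F_p$, then (K3) gives $j$ such that $F=F_{p,j}$ satisfies $E'_*F=0$ and $E_*F\ne0$. We apply the proposition to the evaluation map $F\wedge DF\to\Sph$, which is adjoint to the identity of $F$.

By Theorem \ref{main}, each $\mathcal S(E)$ is solvable and each solvable class lies in one of them. By part 1, none of them lies in another. So they are distinct, and they are exactly the maximal solvable classes.
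\end{proof}

The first of the theories in part 2 already appears for an explicit player.

\begin{example}
For $Q\in SO(3)$ and $y=(v,t)\in\R^3\times\R$, define
\[
\Phi(Q,y)=\begin{cases}
(tQv,\ t^2-|v|^2),&t\ge0,\\
(-tv,\ t^2-|v|^2),&t\le0.
\end{cases}
\]
This map is continuous, onto $\R^4$, positively homogeneous of degree two in $y$, and satisfies $|\Phi(Q,y)|\ge|y|^2/2$. Consider the type with signal $s\in I^4$, action set $\Phi^{-1}(I^4)$ and loss $|\Phi(Q,y)-s|$. We claim that it is $\KK(2,1)$-spanning, although it is not spanning for ordinary cohomology over any field.

Radial rescalings of $y$ and $s$ identify $e_\Gamma$ with the one-point compactification $\Phi:SO(3)_+\wedge S^4\to S^4$. Let $U$ be the complement in $\R^4$ of the ray $\{(0,t):t\le0\}$. The collapse of $S^4$ onto the one-point compactification of $U$ is a homotopy equivalence, and $\Phi^{-1}(U)=\{t\ne0\}$. The map $(v,t)\mapsto(|t|v,t^2-|v|^2)$ sends each of the half-spaces $\{t>0\}$ and $\{t<0\}$ homeomorphically onto $U$, with opposite orientations. Hence, in any cohomology theory,
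\[
\Phi^*=\pm(\mu^*-\mathrm{pr}^*),\quad\mbox{where }\mu(Q,y)=(Qv,t)\mbox{ and }\mathrm{pr}(Q,y)=y.
\]
In ordinary cohomology this difference is zero, because $SO(3)$ is connected.

In K-theory, view $y$ as a quaternion with real part $t$. The Bott class $\beta$ is given by left multiplication by $y$ on $\mathbb H=\mathbb C^2$. Moreover, $\mu(Q,y)=qyq^{-1}$ for a unit quaternion $q$ determined up to sign. Let $\lambda$ be the complex line bundle on $SO(3)=\R P^3$ associated with its double cover. Left multiplication by $q$ trivializes $\lambda\otimes\mathbb C^2$, and carries multiplication by $y$ to multiplication by $qyq^{-1}$. Therefore $\mu^*\beta=[\lambda]\,\mathrm{pr}^*\beta$. Under Bott periodicity, $\Phi^*\beta$ corresponds to $\pm([\lambda]-1)$, which is the element of order two in $KU^0(\R P^3)=\Z\oplus\Z/2$ \cite{Adams}. This element is not divisible by two, so it is non-zero in $KU/2$. The claim follows.

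Thus any number of these players, together with any convex players, always have an equilibrium.
\end{example}

Finally, we answer the second question of the introduction. We say that a class $\mathcal C$ \emph{simulates} a type $\tau$, with signals in $I^m$ and actions in $A$, if there exist
\begin{itemize}
\item a game with types that are convex or in $\mathcal C$, whose signal maps depend also on a parameter $s\in I^m$ and are jointly continuous, and
\item a continuous map $\varphi$ from the action profiles of this game to $A$,
\end{itemize}
such that $\varphi(a)\in M_\tau(s)$ whenever $a$ is an equilibrium for the parameter $s$. This is the kind of reduction made in \cite[Section 3.3]{CC}, where one convex player simulates the projection.

\begin{corollary}\label{add}
Every type simulated by $\mathcal S(E)$ belongs to $\mathcal S(E)$. Hence, for each $E\in\mathcal M$ and each $E'\ne E$, some piecewise linear $E$-spanning type can be simulated neither by $\mathcal S(E')$ nor by convex types.
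\end{corollary}
\begin{proof}
Let $\mathcal S(E)$ simulate $\tau$, and consider a game with types in $\mathcal S(E)\cup\{\tau\}$. Replace each player of type $\tau$ by a copy of the simulating game. Use her signal as the parameter, and substitute $\varphi$ for her action in all the signal maps. The new game has an equilibrium by Theorem \ref{exist}, and $\varphi$ turns it into an equilibrium of the original game. So $\mathcal S(E)\cup\{\tau\}$ is solvable, and $\tau\in\mathcal S(E)$ by maximality.

The second assertion follows from the first, applied to $E'$, and from part 1 of Theorem \ref{max}.
\end{proof}

\section*{Conclusions}

In finite dimension, the player-by-player weakenings of quasi-convexity that guarantee an equilibrium, or a projected solution, are exactly those contained in a class $\mathcal S(E)$. There is one maximal existence theorem for each Morava K-theory, and none of them reduces to another, or to the Arrow--Debreu theorem, by adding players. The classical acyclicity hypotheses all lie in the rational class, even when the field varies with the player. Two questions remain open. We have determined the optimal hypothesis on individual best-reply sets for polyhedra, but not for arbitrary compact sets. Also, when a class is not solvable, our proof gives no bound on the number of players in a game without equilibrium.

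\end{document}
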